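\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\DA}{\textup{\texttt{DA}}}
\newcommand{\NR}{W^{\mathrm{NR}}}
\renewcommand{\O}{\mathcal{O}}

\title{Follow the Runner-Up:\\ Short Proofs for Two-Sided Manipulation of Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the men-proposing deferred acceptance algorithm, a man can sometimes help women by reordering his list, at no cost to himself. For $n$ men and $n$ women with strict and complete lists, Hosseini, Umar, and Vaish (2022) showed that an optimal \emph{no-regret} manipulation of this kind can be found (a) in $\O(n^5)$ time when a man and a woman misreport together for her benefit, and (b) in $\O(n^3)$ time when a man misreports alone for the benefit of all women.

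We give short proofs of both results, using only the classical stability and optimality properties of the algorithm. The idea is that a woman's match is certified by a path of second-best proposers, on which the misreporting man can occur at most once. The same graph gives a short proof of their theorem that, in setting (b), all minimal optimal sets of promoted women have equal size. Combined with a known description of the partners a man can attain, the proofs lower the running times to $\O(n^4)$ and $\O(n^2)$.
\end{abstract}

\section{Introduction}

The \emph{deferred acceptance} (\DA{}) algorithm of \citet{GS62} is the standard way to find a stable matching in a two-sided market. A proposer (a \emph{man}) cannot improve his own match by lying to it~\citep{DF81,R82}. He can, however, change the matches of others, and so serve as an \emph{accomplice} to the agents who receive proposals (the \emph{women})~\citep{BH19,HUV21}.

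\paragraph{Coalitional two-sided manipulation.}
\citet{HUV22} posed two problems about such an accomplice. In \emph{two for one}, he and a woman both misreport in order to get her the best possible partner. In \emph{one for all}, he alone misreports, on behalf of every woman at once. In both problems, and throughout this paper, the two sides have $n$ agents each, all true and reported lists are strict and complete, and the accomplice must not end up worse off (\emph{no regret}). Their main result is that both problems can be solved in polynomial time.

\paragraph{Editing lists vs.\ keeping a certificate.}
Their algorithms are simple, but the correctness proofs are long. These proofs edit one agent's list in stages and track the effect of each edit on \DA{}, with a separate result for each kind of edit. We instead hold the manipulated matching fixed and ask which parts of the reports are needed to certify the matches of the manipulators. Two entries of each list turn out to suffice, so everything else can be discarded in a single step.

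\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{|p{0.17\linewidth}|p{0.51\linewidth}|p{0.21\linewidth}|}
\hline
\textbf{Result} & \textbf{Ingredients in \citet{HUV22}} & \textbf{This paper}\\
\hline
Two for one & Sisterhood theorem~\citep{GF13}, non-bossiness for women, an induction over adjacent swaps~\citep{VG17}, strategyproofness, permutation and push down results~\citep{H06}, three push up results~\citep{HUV21} & Keep two walks (Lemmas~\ref{lem:walk} and~\ref{lem:pair})\\
\hline
One for all & Strategyproofness, the permutation result, four push up and push down results~\citep{HUV21}, three further intermediate results & Keep one walk (Lemmas~\ref{lem:walk}, \ref{lem:mono} and~\ref{lem:menu})\\
\hline
Smallest push up set & One for all, and seven more lemmas on sets and chains of proposals & One for all, and counting cycles\\
\hline
\end{tabular}
\caption{What the earlier proofs and the present ones rely on. Both also use Propositions~\ref{prop:GS} and~\ref{prop:equal}.}
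\label{tab:summary}
\end{table}

\paragraph{Our contributions.}
We derive the three theorems of \citet{HUV22} from one elementary lemma (see Table~\ref{tab:summary}).
\begin{itemize}
\item \textbf{Two for one}: An optimal no-regret pair manipulation can be found in $\O(n^5)$ time (Theorem~\ref{thm:pair}). One argument handles the man's list and the woman's list together.
\item \textbf{One for all}: An optimal no-regret strategy pushes up every woman who can be pushed up alone without regret. It preserves stability and can be found in $\O(n^3)$ time (Theorem~\ref{thm:all}). All minimal optimal push up sets have the same size (Theorem~\ref{thm:min}).
\item \textbf{Running times}: With the help of a theorem of \citet{GHT23}, which is used nowhere else, the two bounds improve to $\O(n^4)$ and $\O(n^2)$ (Corollary~\ref{cor:fast}).
\end{itemize}

\paragraph{Related Work.}
The statements of Theorems~\ref{thm:pair}--\ref{thm:min} and the algorithms for the first two are due to \citet{HUV22}, and we know of no other proofs of them. They build on \citet{HUV21}, who showed that an accomplice helping one truthful woman needs to promote only one woman. The later study of manipulation games by \citet{HLP25} also relies on that work. The role of a woman's two best proposers in her own manipulation was identified by \citet{VG17} and \citet{SDT21}.

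The graph we use is not new. Up to contracting matched pairs and reversing arcs, it is the \emph{suitor graph} of \citet{KM10} for truthful women, which \citet{SDT21} applied to coalitions of women. Its cycles are the \emph{rotations} of \citet{IL86} with the two sides interchanged. Lemma~\ref{lem:walk} is a woman-by-woman form of the resulting test for men-optimality, and part~(b) is the textbook argument for finding a rotation~\citep{GI89}. We prove the lemma in full. What we add is the use of individual walks as certificates that survive simultaneous changes of reports on both sides.

\section{Preliminaries}

\paragraph{Problem instance.}
There is a set $M$ of $n$ men and a set $W$ of $n$ women. A \emph{profile} $\succ$ gives each agent $a$ a strict ranking $\succ_a$ of the whole opposite side, with weak version $\succeq_a$. A \emph{matching} $\nu$ pairs the men with the women one to one, and $\nu(a)$ is the partner of $a$. We write $\nu \succeq_W \nu'$ if $\nu(x) \succeq_x \nu'(x)$ for every woman $x$, and define $\succeq_M$ likewise.

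\paragraph{Stable matching.}
Given $\succ$ and $\nu$, a man $a$ \emph{admires} a woman $x$ if $x \succ_a \nu(a)$. The pair $(a,x)$ \emph{blocks} $\nu$ if in addition $a \succ_x \nu(x)$. The matching is \emph{stable} if no pair blocks it, that is, if each woman ranks her partner above all her admirers.

\paragraph{Deferred acceptance algorithm.}
In each round, every man who is not being held proposes to the best woman who has not yet rejected him. Every woman then holds her best proposer so far and rejects the others. When all men are held, the resulting matching $\DA(\succ)$ is returned. This takes $\O(n^2)$ time.

\begin{proposition}[\citealp{GS62,MW71}]\label{prop:GS}
The matching $\DA(\succ)$ is stable under $\succ$. Every matching $\nu$ that is stable under $\succ$ satisfies $\DA(\succ) \succeq_M \nu$ and $\nu \succeq_W \DA(\succ)$.
\end{proposition}

\paragraph{Runner-up graph.}
Given $\succ$ and $\nu$, the \emph{runner-up} of a woman is the admirer she ranks highest, if she has any. The directed graph $G(\succ,\nu)$ has vertex set $W$, and has the arc $x \to \nu(r)$ whenever $r$ is the runner-up of $x$. It has no loops, and at most one arc leaves each woman. The \emph{walk from $x$} follows these arcs for as long as possible. Either it runs into a cycle, or it is finite and visits no woman twice.

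\begin{lemma}\label{lem:walk}
Let $\succ$ be any profile and let $\mu \coloneqq \DA(\succ)$.
\begin{enumerate}
\item[(a)] The graph $G(\succ,\mu)$ is acyclic.
\item[(b)] If $\nu$ is stable under $\succ$ and the walk from $x$ in $G(\succ,\nu)$ is finite, then $\mu(x)=\nu(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t(x)$ be the round in which $\mu(x)$ proposes to $x$. Consider an arc $x \to y$, given by the runner-up $r=\mu(y)$ of $x$. The men who propose to $x$ are $\mu(x)$ and her admirers, and among them she prefers only $\mu(x)$ to $r$. So she rejects $r$ no earlier than round $t(x)$, and he proposes to $y$ in a later round. Thus $t$ strictly increases along arcs.

(b) Suppose that $\mu(x) \neq \nu(x)$. Since $\mu \succeq_M \nu$, the man $\mu(x)$ admires $x$ under $\nu$. Hence $x$ has a runner-up $r \succeq_x \mu(x)$ and an arc to $y \coloneqq \nu(r)$, where $x \succ_r y$. If $\mu(r)=y$, then $r \neq \mu(x)$, and $(r,x)$ would block $\mu$. So $\mu(y) \neq \nu(y)$. The argument now repeats at $y$, and the walk never ends.
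\end{proof}

\paragraph{No-regret assumption.}
From now on, $\succ$ is the true profile, $\mu \coloneqq \DA(\succ)$, the accomplice is $m$, and $v \coloneqq \mu(m)$. A manipulation with \DA{} outcome $\nu$ is \emph{no-regret} if $\nu(m) \succeq_m v$. Truthful reporting counts as a no-regret manipulation. In setting up their model, \citet{HUV22} reduce this condition to $\nu(m)=v$ by the following fact, which they take from \citet{H07}. Appendix~\ref{app:equal} derives it from Lemma~\ref{lem:walk}(a).

\begin{proposition}\label{prop:equal}
Let $\nu$ be the \DA{} outcome when all agents other than $m$ and one woman $w$ are truthful. If $\nu(w) \succeq_w \mu(w)$, then $v \succeq_m \nu(m)$.
\end{proposition}

\section{Two for One: Keeping Two Walks}

A \emph{pair manipulation} consists of a list for $m$ and a list for a fixed woman $w$, with everyone else truthful. It is \emph{optimal} if it is no-regret and no other no-regret pair manipulation gives $w$ a partner whom she truly prefers. We begin with an example of how a manipulation can be trimmed.

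\begin{example}[\textbf{Only proposals on the walks need to be kept}]
Suppose that $(m,w)=(m_1,w_1)$ and that the reported lists are as follows, with \DA{} partners underlined.
\[
\begin{array}{lllll@{\qquad\qquad}lllll}
m_1\colon & w_2 & w_3 & \underline{w_4} & w_1 & w_1\colon & \underline{m_2} & m_4 & m_1 & m_3\\
m_2\colon & w_2 & \underline{w_1} & w_3 & w_4 & w_2\colon & \underline{m_3} & m_1 & m_2 & m_4\\
m_3\colon & w_1 & \underline{w_2} & w_3 & w_4 & w_3\colon & \underline{m_4} & m_1 & m_2 & m_3\\
m_4\colon & \underline{w_3} & w_1 & w_2 & w_4 & w_4\colon & \underline{m_1} & m_2 & m_3 & m_4
\end{array}
\]
The arcs are $w_1 \to w_2 \to w_4$ and $w_3 \to w_4$. The accomplice is the runner-up of both $w_2$ and $w_3$, but only $w_2$ lies on the walk from $w_1$. That walk, and with it the partners of $m_1$ and $w_1$, survives whenever the list of $m_1$ starts with $w_2,w_4$ and the list of $w_1$ starts with $m_2,m_3$.\qed
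\end{example}

\subsection{Finding an Optimal Pair of Lists}

For either manipulator, let $[a,b]$ denote the true list with $a$ moved to first place and $b$ to second place. In $[a,a]$, we only move $a$ to first place.

\begin{lemma}\label{lem:pair}
Suppose that some pair manipulation matches $m$ with $u$ and $w$ with $p$. Then there are $x \in W$ and $q \in M$ such that the same holds when $m$ reports $[x,u]$ and $w$ reports $[p,q]$.
\end{lemma}

\begin{proof}
Let $\succ'$ be the manipulated profile and let $\nu \coloneqq \DA(\succ')$. By Lemma~\ref{lem:walk}(a), the walks from $u$ and from $w$ in $G(\succ',\nu)$ are finite. Let $Z$ be the set of women on them. A woman has runner-up $m$ exactly when her arc enters $u$. The walk from $u$ has no such arc, and the walk from $w$ has at most one. So \emph{at most one woman in $Z$ has runner-up $m$}. Call her $x$, or put $x \coloneqq u$ if there is none. Let $q$ be the runner-up of $w$, or put $q \coloneqq p$ if there is none.

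Let $\succ''$ be the profile in which $m$ reports $[x,u]$ and $w$ reports $[p,q]$, and keep $\nu$ fixed. In passing from $\succ'$ to $\succ''$, the only change in admirers is that $m$ stops admiring the women other than $x$. So no woman gains an admirer. Since $w$ now ranks her partner first and the other women's lists are unchanged, $\nu$ is stable under $\succ''$.

By the choice of $x$, each woman in $Z$ who had a runner-up is still admired by him. She also still ranks him above her other admirers: for $w$, this is because only her partner precedes $q$. Hence the walks from $u$ and $w$ are the same finite walks in $G(\succ'',\nu)$. By Lemma~\ref{lem:walk}(b), $\DA(\succ'')$ agrees with $\nu$ at $u$ and at $w$.
\end{proof}

\begin{theorem}[\citealp{HUV22}]\label{thm:pair}
Given $\succ$, $m$ and $w$, one can find an optimal no-regret pair manipulation in $\O(n^5)$ time.
\end{theorem}

\begin{proof}
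For each of the $n^3$ triples $(x,p,q) \in W \times M \times M$, run \DA{} with $m$ reporting $[x,v]$ and $w$ reporting $[p,q]$. Among the runs that match $m$ with $v$, return the reports of one that is best for $w$ under her true list. This takes $\O(n^5)$ time.

An optimal manipulation is at least as good for $w$ as truthful reporting, so it matches $m$ with $v$ by Proposition~\ref{prop:equal}. By Lemma~\ref{lem:pair}, one of the runs gives $m$ and $w$ the same partners as that manipulation.
\end{proof}

\section{One for All: Keeping One Walk}

Now only $m$ misreports. A no-regret list is \emph{optimal} if every woman weakly prefers its outcome to the outcome of every no-regret list. To \emph{push up} a set $Y \subseteq W \setminus \{v\}$ is to report a list in which the women above $v$ are those of $Y$ together with those truly above $v$. The order within the two parts of the list is arbitrary, and our proofs apply to every choice. The \emph{no-regret set} $\NR$ consists of the women $x \neq v$ for whom pushing up $\{x\}$ is no-regret.

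\subsection{Finding an Optimal List}

In the next two lemmas, the lists of all agents other than $m$ are fixed but need not be truthful. Stability and $\succeq_W$ refer to the reported lists. We write $\mu^L$ for the \DA{} outcome when $m$ reports $L$.

\begin{lemma}\label{lem:mono}
Let $u \coloneqq \mu^L(m)$, and suppose that every woman above $u$ in the list $L'$ is also above $u$ in $L$. Then $\mu^L$ is stable when $m$ reports $L'$. Moreover, $\mu^L \succeq_W \mu^{L'}$ and $\mu^{L'}(m)=u$.
\end{lemma}

\begin{proof}
Keep $\mu^L$ fixed and replace $L$ by $L'$. The only change in admirers is that $m$ may stop admiring some women. So $\mu^L$ stays stable, and Proposition~\ref{prop:GS} gives $\mu^L \succeq_W \mu^{L'}$. By Lemma~\ref{lem:walk}(a), the walk from $u$ was finite, so no woman on it had runner-up $m$. This walk is therefore unchanged, and Lemma~\ref{lem:walk}(b) gives $\mu^{L'}(u)=m$.
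\end{proof}

The \emph{menu} $T$ of $m$ is the set of women whom he obtains with some list. The next lemma is the strategyproofness theorem of \citet{DF81} and \citet{R82}. It follows from Lemma~\ref{lem:mono} by a standard argument.

\begin{lemma}\label{lem:menu}
With any list $L$, the man $m$ obtains the member of $T$ who comes first in $L$.
\end{lemma}

\begin{proof}
Suppose that $L$ gives him $u$ but ranks some $x \in T$ above $u$. Let $L'$ start with $x,u$. Lemma~\ref{lem:mono} applied to $L$ gives $\mu^{L'}(m)=u$. Applied to a list that obtains $x$, it gives $\mu^{L'}(m)=x$, a contradiction.
\end{proof}

\begin{theorem}[\citealp{HUV22}]\label{thm:all}
Pushing up $\NR$ is an optimal no-regret one-for-all strategy. Its outcome is stable under the true profile, and it can be found in $\O(n^3)$ time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:menu}, $v$ is the true favorite of $m$ in $T$, and a list is no-regret exactly when all the women above $v$ in it lie outside $T$. Hence $\NR = W \setminus T$, and pushing up $\NR$ gives a no-regret list $L$ with precisely $W \setminus T$ above $v$. Lemma~\ref{lem:mono} therefore applies to $L$ and any no-regret list $L'$, and gives $\mu^L \succeq_W \mu^{L'}$. Taking $L'$ to be the true list gives stability. The set $\NR$ is found by $n-1$ runs of \DA{}.
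\end{proof}

\subsection{Finding a Smallest Push Up Set}

Let $\nu$ be the outcome of pushing up $\NR$. Call a set $Y \subseteq \NR$ \emph{optimal} if pushing it up also yields $\nu$. The first sentence of the next theorem is due to \citet{HUV22}, who also showed that the bound is tight and gave an $\O(n^4)$ algorithm.

\begin{theorem}\label{thm:min}
All inclusion-minimal optimal sets have the same size, which is at most $\lfloor (n-1)/2 \rfloor$. Given $\NR$, one of them can be found in $\O(n^2)$ time.
\end{theorem}

\begin{proof}
For $Y \subseteq \NR$, let $G_Y$ be the runner-up graph of $\nu$ in the profile where $m$ pushes up $Y$. By Lemma~\ref{lem:mono}, $\nu$ is stable in that profile. So by Lemma~\ref{lem:walk}, $Y$ is optimal if and only if $G_Y$ is acyclic.

Let $R \subseteq \NR$ be the set of women whose runner-up in $G_{\NR}$ is $m$. The choice of $Y$ affects only which women $m$ admires, and this set is largest when $Y=\NR$. Thus a woman outside $R$ has the same arc, or no arc, in every $G_Y$. It follows that $G_Y$ arises from $G_\emptyset$ by making the women of $Y \cap R$ point to $v$.

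The walk from $v$ in $G_{\NR}$ is finite, so it avoids $R$ and is the same in every $G_Y$. No cycle of $G_Y$ therefore contains $v$ or a woman who points to $v$. So the cycles of $G_Y$ are exactly the cycles of $G_\emptyset$ that miss $Y \cap R$.

The cycles $C_1,\dots,C_k$ of $G_\emptyset$ are vertex-disjoint, since outdegrees are at most one. We have shown that $Y$ is optimal exactly when it meets every $C_i \cap R$. These sets are nonempty because $\NR$ is optimal. The minimal optimal sets thus consist of one woman from each $C_i \cap R$, and all have size $k$. Each cycle has at least two women and avoids $v$, so $2k \leq n-1$. Finally, $\nu$, $R$, $G_\emptyset$ and its cycles can be computed in $\O(n^2)$ time.
\end{proof}

\section{Concluding Remarks}

Both manipulation problems are governed by the fact that a finite walk uses each man at most once. Lemma~\ref{lem:pair} may promote two agents in each list, so it does not answer the question of \citet{HUV22} of whether one promotion per list always suffices for an optimal pair manipulation. It would also be interesting to know whether such a manipulation can be found in $\O(n^2)$ time.

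\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:equal}}\label{app:equal}

The argument adapts the usual proof of the blocking lemma~\citep{GS85}.

\begin{proof}
Let $B$ be the set of men $a$ with $\nu(a) \succ_a \mu(a)$, and suppose that $m \in B$. Admirers and runners-up here refer to $\succ$ and $\mu$. Let $y \in \nu(B)$. The man $\nu(y)$ admires $y$, so she has a runner-up $r$, and $\mu(y) \succ_y r \succeq_y \nu(y)$. In particular $y \neq w$, so $y$ is truthful.

Let $a \in \{\mu(y), r\}$, and suppose that $a \notin B$. Then $a$ is truthful and $a \neq \nu(y)$. Hence $a \succ_y \nu(y)$ and $y \succeq_a \mu(a) \succeq_a \nu(a) \neq y$. So $(a,y)$ blocks $\nu$ in the reported profile, which is impossible. Thus both $\mu(y)$ and $r$ lie in $B$.

The first membership gives $\nu(B) \subseteq \mu(B)$, and these sets are equal because they have the same size. The second then shows that every woman of the nonempty set $\nu(B)$ has an arc into $\nu(B)$. So $G(\succ,\mu)$ has a cycle, contrary to Lemma~\ref{lem:walk}(a).
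\end{proof}

\section{Faster Algorithms}

The following is Theorem~3.2 in the full version of \citet{GHT23}, specialized to complete lists.

\begin{proposition}\label{prop:GHT}
Fix the lists of all agents other than $m$, and let $\lambda$ be the outcome of women-proposing deferred acceptance with $m$ removed. The menu $T$ consists of the women who are unmatched in $\lambda$ or rank $m$ above their partner in $\lambda$. In particular, $T$ can be computed in $\O(n^2)$ time.
\end{proposition}

\begin{corollary}\label{cor:fast}
An optimal no-regret one-for-all strategy with a smallest push up set can be found in $\O(n^2)$ time. An optimal no-regret pair manipulation can be found in $\O(n^4)$ time.
\end{corollary}

\begin{proof}
The first claim follows from $\NR = W \setminus T$, Proposition~\ref{prop:GHT} and Theorem~\ref{thm:min}.

For the second, consider each of the $n^2$ lists $[p,q]$ for $w$, and compute the resulting menu $T$. If $v \in T$, run \DA{} with $m$ reporting a list $L$ that has precisely $W \setminus T$ above $v$. By Lemma~\ref{lem:menu}, this matches $m$ with $v$. Return the reports of the run that is truly best for $w$. The total time is $\O(n^4)$.

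By Proposition~\ref{prop:equal} and Lemma~\ref{lem:pair}, some optimal manipulation has the form $[x,v]$, $[p,q]$ and matches $m$ with $v$ and $w$ with $p$. For this list of $w$ we have $v \in T$, and by Lemma~\ref{lem:menu} any woman above $v$ in $[x,v]$ lies outside $T$. Lemma~\ref{lem:mono} with $L' = [x,v]$ shows that $L$ gives $w$ a partner at least as high as $p$ in her reported list. That partner is $p$.
\end{proof}

\end{document}
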